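\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\F}{\mathbb{F}}
\newcommand{\TC}{\mathsf{TC}^0}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\Enc}{\mathsf{Enc}}
\newcommand{\Dec}{\mathsf{Dec}}
\newcommand{\atp}{\mathrm{atp}}
\newcommand{\ms}[1]{\{\!\!\{#1\}\!\!\}}
\newcommand{\cl}[1]{\langle #1\rangle}

\title{On the Incompleteness of Graph Neural Network Architectures:\\ A Proof Complexity Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph neural networks are limited by the Weisfeiler--Leman (WL) tests and by circuit complexity. We ask whether any architecture meets these limits, by computing exactly the efficiently decidable properties that its WL test does not rule out. For the $1$-WL test such architectures are known. We study what happens once the test also sees the number of triangles at each node. Assume quasi-polynomially secure injective one-way functions and standard derandomization. We prove that, for every polynomial-time test between this small extension and $k$-WL, a matching architecture exists \emph{if and only if propositional logic has a p-optimal proof system}, which is conjectured to be false. With no assumption, a matching architecture yields a complete disjoint $\NP$ pair, which is also conjectured not to exist. The results concern all effectively described architectures, and the properties they must miss already lie in $\TC$. They give a conditional negative answer to Otto's question from 1997 of whether some logic captures the $k$-WL-invariant fragment of polynomial time for $k\ge2$.
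\end{abstract}

\section{Introduction}

Graph neural networks (GNNs) are widely used to learn from molecules, social networks and other relational data. Two kinds of theorems limit what they compute. The first concerns symmetry. A message-passing network gives the same answer on graphs that the $1$-WL test cannot separate, and higher-order networks obey the corresponding higher tests~\cite{xhlj19,mrf19,mbsl19}. The second concerns resources. Li, Liang, Shi, Song, Wang and Zhang~\cite{lls25} show that constant-depth GCN, GIN and GAT models with polynomial precision and linear width lie in uniform $\TC$. They propose this bound as an alternative to the WL framework and as a guide to new architectures.

Read together, the two bounds set a design goal. If a property is WL-invariant and has small circuits, neither bound gives a reason for a network to miss it.
\begin{center}
{\it Is there an architecture that respects a WL bound by construction\\ and computes every graph property that the two bounds leave open?}
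\end{center}

For $1$-WL the answer is yes, even for all of polynomial time. Otto~\cite{ott97b} proved this for logics, and Rosenbluth and Grohe~\cite{rg25} obtained it with recurrent GNNs. For the higher tests, the polynomial-time version is a problem left open in Otto's monograph~\cite{ott97a}. A lower bound against one particular architecture cannot settle it, because the missing property can always be added as a new primitive. A negative answer has to handle all architectures at once.

We do this by turning an arbitrary architecture into a propositional proof system. First we encode an $\NP$ statement and its witness as a graph. Triangle counts and three rounds of message passing certify that the graph holds a valid witness, and a $\TC$ circuit can read the witness. Yet $k$-WL cannot tell which witness it is. We then encode the statement ``$y$ has a preimage under a one-way function, or the formula $\psi$ has a falsifying assignment.'' Suppose that a WL-invariant model correctly reads preimages from these graphs. Then $\psi$ is a tautology, since otherwise we could feed the model a falsifying assignment and make it invert the function. So the model is a checkable proof of $\psi$, and an architecture that misses nothing gives a proof system that simulates all others.

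Our contributions are the following.
\begin{itemize}
\item Under standard cryptographic and derandomization assumptions, a matching architecture exists if and only if a p-optimal proof system exists. This holds for every polynomial-time test between triangle counting and $k$-WL (Theorem~\ref{thm:main}).
\item Without any assumption, a matching architecture gives a complete disjoint $\NP$ pair (Theorem~\ref{thm:pairs}).
\item Under the assumptions of the first result, a logic for the $2$-WL-invariant fragment of polynomial time gives a logic for \emph{all} of polynomial time (Corollary~\ref{cor:main}).
\end{itemize}
The negative answers are conditional. An unconditional one would imply $\mathsf P\ne\NP$ (Section~\ref{sec:discussion}).

\paragraph{Roadmap.} Section~\ref{sec:related} describes earlier work, and Section~\ref{sec:prelim} defines tests, architectures and proof systems. Section~\ref{sec:encoding} constructs the graph encoding. Section~\ref{sec:hardness} proves the incompleteness results, and Section~\ref{sec:conclusion} concludes.

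\section{Related Work}\label{sec:related}

\subsection{Expressiveness of Graph Neural Networks}
Many architectures pass the $1$-WL limit while remaining within the WL hierarchy. Examples are networks with substructure counts as features~\cite{bgrr21,bfzb23}, subgraph networks~\cite{zfd23} and higher-order networks~\cite{mrf19,mbsl19}. They are usually compared by the pairs of graphs they separate. We compare them with the set of efficiently decidable properties that this separating power permits.

On the circuit side, besides~\cite{lls25}, Grohe~\cite{gro24} characterizes bounded-depth, polynomial-weight GNNs by a guarded counting logic. He also shows that random initialization and global readout raise their power to exactly non-uniform $\TC$.

\subsection{Logics for Polynomial Time and Proof Complexity}
Gurevich~\cite{gur88} conjectured that no logic captures polynomial time on unordered structures. Candidates have been refuted one at a time: fixed-point logic with counting~\cite{cfi92}, rank logic~\cite{lic23} and, in a recent preprint, choiceless polynomial time~\cite{oai26}. Otto~\cite{ott97a} asked the analogous question with isomorphism replaced by finite-variable equivalence. His solution for two variables uses canonization. Grohe~\cite{gro97} showed that, without counting, efficient canonization for three or more variables implies $\NP\subseteq\mathsf{P/poly}$. That result excludes one route to a logic but leaves its existence open.

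Kraj\'i\v cek and Pudl\'ak~\cite{kp89} related optimal proof systems to a finite form of G\"odel's second incompleteness theorem. Razborov~\cite{raz94} related them to complete disjoint $\NP$ pairs. Pudl\'ak~\cite{pud17} discusses the conjectures that neither object exists. Chen and Flum~\cite{cf12} proved that \emph{one specific} logic for polynomial time has efficient model checking if and only if a p-optimal proof system exists. Our equivalence concerns the existence of \emph{any} logic for the fragment.

We borrow four ideas. The encoding extends the parity gadgets of Cai, F\"urer and Immerman~\cite{cfi92} from linear to bilinear equations, using the product rule for chain complexes. Statements with two indistinguishable kinds of witness come from Feige and Shamir~\cite{fs90}. Ilango~\cite{ila25} uses the principle that a testable attack on such a statement refutes one of its alternatives, in order to construct effectively zero-knowledge proofs. Finally, Lemma~\ref{lem:converse} is the standard use of a p-optimal system to enumerate a promise class~\cite{kmt03,cf12}.

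\section{Preliminary}\label{sec:prelim}

Section~\ref{sec:wl} defines the tests, Section~\ref{sec:arch} defines architectures, and Section~\ref{sec:proofs} defines proof systems and states our assumptions.

\paragraph{Notations.} Graphs are finite, simple, undirected and without node features. They are given by adjacency matrices. A \emph{property} is a set of graphs closed under isomorphism. We write $\ms{\cdot}$ for a multiset. A \emph{clocked machine} is a Turing machine together with a polynomial after which it is stopped. Throughout, $\TC$ refers to constant-depth threshold circuits that can be constructed in polynomial time. This is a weaker uniformity condition than the one in~\cite{lls25}.

\subsection{Weisfeiler--Leman Tests}\label{sec:wl}

\begin{definition}[$k$-WL, folklore version~\cite{cfi92}]
Let $\atp(\mathbf v)$ record the equalities and adjacencies in a tuple $\mathbf v$ of vertices, and let $\mathbf v[i/v]$ be the tuple with entry $i$ replaced by $v$. For $k$-tuples put $\chi_0(\mathbf v):=\atp(\mathbf v)$ and
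\[
\chi_{\tau+1}(\mathbf v):=\Big(\chi_\tau(\mathbf v),\ \ms{(\atp(\mathbf v,v),\chi_\tau(\mathbf v[1/v]),\dots,\chi_\tau(\mathbf v[k/v])):v\in V}\Big).
\]
We write $G\equiv_kH$ if, for every $\tau$, the multisets of colors $\chi_\tau$ in $G$ and $H$ agree.
\end{definition}

The relation $\equiv_k$ is equivalence in first-order logic with counting and $k+1$ variables~\cite{cfi92}.

\begin{definition}[Triangle test]
Let $\mathrm{cr}_0$ be constant and let $\mathrm{cr}_{\tau+1}(v):=(\mathrm{cr}_\tau(v),\ms{\mathrm{cr}_\tau(v'):v'\text{ adjacent to }v})$. Let $\Delta(v)$ be the number of triangles containing $v$. We write $G\equiv_\Delta H$ if the multisets of pairs $(\mathrm{cr}_3(v),\Delta(v))$ in $G$ and $H$ agree.
\end{definition}

\begin{definition}[Intermediate test]
An \emph{intermediate test} is a polynomial-time decidable equivalence relation $\approx$ on graphs such that, for some $k$,
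\[
G\equiv_kH\ \Longrightarrow\ G\approx H\ \Longrightarrow\ G\equiv_\Delta H .
\]
\end{definition}

Examples are $\equiv_k$ for each $k\ge2$, color refinement started from triangle counts, and the node-marking subgraph tests of~\cite{zfd23}.

\subsection{Architectures}\label{sec:arch}

The next definition is Gurevich's notion of a logic with an effective polynomial-time evaluation procedure~\cite{gur88}, in different words.

\begin{definition}[Architecture]
An \emph{architecture} is a recursively enumerable set of clocked machines, called \emph{models}, each of which decides a graph property.
\begin{itemize}
\item It is \emph{WL-bounded} if each model is enumerated together with an integer $k$ such that its output is $\equiv_k$-invariant. The integer may depend on the model.
\item It \emph{covers} a class of properties if each of them is decided by some model.
\item It \emph{captures} an equivalence $\approx$ if its models decide exactly the polynomial-time $\approx$-invariant properties.
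\end{itemize}
\end{definition}

For example, take the networks of~\cite{lls25} with constant input features and readout over all nodes. Let a model be a clocked machine that generates the weights for size $n$ and evaluates the network. This architecture is WL-bounded. So are its higher-order, subgraph and polynomially recurrent variants, and any finite union of them. The definition places no restriction on the operations inside a model.

\begin{fact}[Otto~\cite{ott97b}]\label{fact:otto}
Some architecture captures $\equiv_1$.
\end{fact}

\begin{definition}[Target class]
Let $\mathcal T$ be the class of $\equiv_\Delta$-invariant properties in $\TC$.
\end{definition}

\subsection{Proof Systems and Assumptions}\label{sec:proofs}

\begin{definition}[Proof systems~\cite{cr79,kp89}]
A \emph{proof system} is a polynomial-time function $\Pi$ whose range is the set of propositional tautologies. The system $\Pi^*$ \emph{p-simulates} $\Pi$ if $\Pi^*(\theta(\pi))=\Pi(\pi)$ for some polynomial-time function $\theta$ and all $\pi$. It is \emph{p-optimal} if it p-simulates every proof system.
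\end{definition}

\begin{definition}[Disjoint $\NP$ pairs~\cite{raz94}]
A \emph{disjoint $\NP$ pair} consists of two disjoint languages in $\NP$. The pair $(U_0,U_1)$ is \emph{complete} if, for every such pair $(A_0,A_1)$, some polynomial-time function maps $A_0$ into $U_0$ and $A_1$ into $U_1$.
\end{definition}

\begin{assumption}\label{ass:main}
\leavevmode
\begin{enumerate}
\item[(a)] There is a polynomial-time function $f$ that maps each $\{0,1\}^m$ injectively to strings of one length, with the following property. For all $m\ge m_0$, no circuit of size at most $m^{\lfloor\log m\rfloor}$ recovers $r$ from $f(r)$ for more than half of the strings $r\in\{0,1\}^m$.
\item[(b)] Some deterministic polynomial-time algorithm accepts every circuit that accepts all its inputs, and rejects every circuit that accepts at most half of them.
\end{enumerate}
\end{assumption}

Part (a) asks for an injective one-way function with quasi-polynomial security. Part (b) says that promise-$\mathsf{RP}$ equals promise-$\mathsf P$. It holds if some language in $\mathsf E$ needs circuits of size $2^{\Omega(n)}$~\cite{iw97}. Section~\ref{sec:encoding} uses neither part.

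\section{Hiding Witnesses from Weisfeiler--Leman Tests}\label{sec:encoding}

Fix a circuit $C(x,w)$ of binary NAND gates, with an instance $x$ of $N\ge1$ bits and a witness $w$. Section~\ref{sec:bilinear} turns it into bilinear equations, and Section~\ref{sec:grid} spreads a solution over a grid. Section~\ref{sec:graph} builds the graph. Section~\ref{sec:decode} decodes it, and Section~\ref{sec:hide} shows that it hides the witness. Section~\ref{sec:enc_main} collects the result. Arithmetic on bits and chains is over $\F_2$.

\subsection{Writing a Circuit as Bilinear Equations}\label{sec:bilinear}

Number the wires of $C$ by positive integers, starting with the instance wires. Introduce variables $u_i,\hat u_i$ for each wire $i$ and for $i=0$. Impose the equations
\[
\begin{array}{ll}
u_0\hat u_0=1, &\\
u_i\hat u_0+u_0\hat u_i=0 & \text{for each wire } i,\\
u_i\hat u_j+u_l\hat u_0=1 & \text{for each gate } l=\mathrm{NAND}(i,j),\\
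u_i\hat u_0=x_i & \text{for } 1\le i\le N,\\
u_{\mathrm{out}}\hat u_0=1. &
\end{array}
\]
Write equation $e$ as $\sum_{(i,j)\in Q_e}u_i\hat u_j=t_e$. Then $|Q_e|\le2$, and only the vector $t=t(x)$ depends on $x$.

\begin{fact}[Solutions are witnesses]\label{fact:bilinear}
The pair $(u,\hat u)$ is a solution if and only if $u=\hat u$, $u_0=1$, and the other entries of $u$ are the wire values of $C$ on some $(x,w)$ with $C(x,w)=1$.
\end{fact}
\begin{proof}
The first two lines say that $u_0=1$ and $u=\hat u$. The others then express the gates, the instance and acceptance.
\end{proof}

\subsection{Spreading a Solution over a Grid}\label{sec:grid}

Let $X$ be the square $[0,N]^2$ divided into unit cells, with origin $o$, and let $Y:=X\times X$. A \emph{$d$-chain} is a formal sum of $d$-dimensional cells, and $\partial$ is the boundary map. The product of cells extends to a bilinear map $\otimes$ from pairs of chains of $X$ to chains of $Y$. It satisfies
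\[
\partial(\gamma\otimes\gamma')=\partial\gamma\otimes\gamma'+\gamma\otimes\partial\gamma' .
\]
Since $Y$ is a cube, every $1$-chain of $Y$ with zero boundary is the boundary of a $2$-chain.

For families $a=(a_i)$ and $b=(b_j)$ of chains of $X$, define a family of chains of $Y$ by
\[
B(a,b)_e:=\sum_{(i,j)\in Q_e}a_i\otimes b_j .
\]
For a bit vector $u$ and a chain $\gamma$, let $u\gamma$ be the family $(u_i\gamma)_i$. If $(u,u)$ is a solution, then
\begin{equation}\label{eq:public}
B(u\gamma,u\gamma')=t\,(\gamma\otimes\gamma').
\end{equation}
The right side does not depend on the solution. This is the reason the witness can be hidden.

\begin{definition}[Configurations and certificates]
A \emph{configuration} $z=(a,b,c)$ consists of two families $a,b$ of $0$-chains of $X$ and a family $c=(c_e)$ of $1$-chains of $Y$. Its positions $a_i(p)$, $b_j(q)$, $c_e(\epsilon)$ are called \emph{data bits}. It is a \emph{certificate for $x$} if $\partial c=B(a,b)+t\,(o\otimes o)$. Equivalently, for each equation $e$ and all vertices $p,q$ of $X$, it passes the \emph{check} $(e,p,q)$:
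\begin{equation}\label{eq:check}
\sum_{\epsilon\ni(p,q)}c_e(\epsilon)=\sum_{(i,j)\in Q_e}a_i(p)b_j(q)+t_e\cdot\mathbf 1[p=q=o].
\end{equation}
\end{definition}

\begin{definition}[Moves]
A \emph{move} $g=(\lambda,\mu,\nu)$ consists of two families $\lambda,\mu$ of $1$-chains of $X$ and a family $\nu=(\nu_e)$ of $2$-chains of $Y$. Its positions $\lambda_i(\ell)$, $\mu_j(\ell)$, $\nu_e(\phi)$ are called \emph{coordinates}. With $h=(\lambda',\mu',\nu')$, define
\begin{align}
g\cdot z&:=\big(a+\partial\lambda,\ b+\partial\mu,\ c+B(\lambda,b)+B(a+\partial\lambda,\mu)+\partial\nu\big),\label{eq:action}\\
gh&:=\big(\lambda+\lambda',\ \mu+\mu',\ \nu+\nu'+B(\lambda,\mu')\big).\label{eq:product}
\end{align}
\end{definition}

\begin{lemma}[Algebra of moves]\label{lem:algebra}
\leavevmode
\begin{enumerate}
\item If $z$ is a certificate for $x$, its totals $u_i:=\sum_pa_i(p)$ and $\hat u_j:=\sum_qb_j(q)$ form a solution.
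\item If $z$ is a certificate for $x$, so is $g\cdot z$, and it has the same totals.
\item $g\cdot(h\cdot z)=(gh)\cdot z$.
\end{enumerate}
\end{lemma}
\begin{proof}
For Part 1, sum~\eqref{eq:check} over all $p,q$. Each edge occurs twice on the left.

For Part 2, the boundary of the third component changes by
\[
B(\partial\lambda,b)+B(a+\partial\lambda,\partial\mu)=B(a,b)+B(a+\partial\lambda,b+\partial\mu).
\]
The totals are unchanged because the boundary of an edge has two vertices.

In Part 3, the first two components clearly agree. Expanding the third shows that $g\cdot(h\cdot z)$ differs from $(\lambda+\lambda',\mu+\mu',\nu+\nu')\cdot z$ by $B(\lambda,\partial\mu')+B(\partial\lambda,\mu')=\partial B(\lambda,\mu')$.
\end{proof}

Next we record which coordinates affect which data bits.

\begin{definition}[Scopes]
For edges $\ell,\ell'$ of $X$, the \emph{parents} of $\nu_e(\ell\times\ell')$ are the coordinates $\lambda_i(\ell)$ with $(i,j)\in Q_e$ for some $j$. Other coordinates have no parents. Let $\cl\xi$ consist of $\xi$ and its parents. A set $S$ of coordinates is \emph{closed} if $\cl\xi\subseteq S$ for all $\xi\in S$. The \emph{scope} of the check $(e,p,q)$ is
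\[
\{\lambda_i(\ell),\ \mu_j(\ell'):(i,j)\in Q_e,\ \ell\ni p,\ \ell'\ni q\}\ \cup\ \{\nu_e(\phi):\phi\ni(p,q)\}.
\]
Let $\mathcal S$ be the family of all closed subsets of scopes, including $\emptyset$. For a data bit $\delta$, let $S_\delta$ be the intersection of the scopes of all checks in which $\delta$ occurs.
\end{definition}

Each scope is closed and has at most $8+8+24=40$ elements. Every data bit occurs in a check, and every coordinate lies in a scope. Hence $\mathcal S$ has polynomial size and contains all sets $S_\delta$ and $\cl\xi$.

\begin{lemma}[Locality]\label{lem:local}
\leavevmode
\begin{enumerate}
\item For fixed $z$, the bit $(g\cdot z)(\delta)$ depends only on $g|_{S_\delta}$, and it is $1$ for exactly half of these restrictions. Some coordinate in $S_\delta$ has a cell that contains the cell of $\delta$.
\item For every move $h$ and closed set $S$, the rule $R_h(g|_S):=(gh)|_S$ defines a permutation of $\{0,1\}^S$. These permutations commute with restriction to closed subsets.
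\end{enumerate}
\end{lemma}
\begin{proof}
By~\eqref{eq:action}, the bit $(g\cdot z)(\delta)$ depends only on coordinates in the scope of any given check containing $\delta$. So it depends only on those in $S_\delta$. For $\delta=a_i(p)$, it flips when we flip one $\lambda_i(\ell)$ with $\ell\ni p$, and likewise for $b_j(q)$ and $\mu_j$. For $\delta=c_e(\epsilon)$, it flips when we flip one $\nu_e(\phi)$ with $\phi\supset\epsilon$. This proves Part 1.

By~\eqref{eq:product}, coordinate $\xi$ of $gh$ is $g(\xi)$ plus a function of $h$ and of the values of $g$ on the parents of $\xi$. Parents have no parents, so this map is well defined and invertible on every closed set. This proves Part 2.
\end{proof}

\subsection{Constructing the Graph}\label{sec:graph}

\begin{definition}[The graph $G(z)$]\label{def:graph}
The vertices created in the first four steps are divided into \emph{sorts}.
\begin{enumerate}
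\item \textbf{Fibers.} For each $S\in\mathcal S$ there is a sort $F_S$, a copy of $\{0,1\}^S$. Join $\alpha\in F_S$ to $\alpha|_T\in F_T$ for every closed $T\subsetneq S$.
\item \textbf{Chain probes.} For each chain $U\subsetneq T\subsetneq S$ in $\mathcal S$ there is a sort with one vertex for each $\alpha\in F_S$. Join this vertex to $\alpha$, $\alpha|_T$ and $\alpha|_U$.
\item \textbf{Pair probes.} Let $S\in\mathcal S$ and $\xi\in S$, where $T:=S\setminus\{\xi\}$ is closed and $S\ne\cl\xi$. There are two sorts for $(S,\xi)$, holding a \emph{first} and a \emph{second} probe for each $\alpha\in F_S$. Let $\alpha'$ be the other extension of $\alpha|_T$ to $S$. Join the two probes to each other, to $\alpha$ and to $\alpha'$. Join the first to $\alpha|_T$ and the second to $\alpha|_{\cl\xi}$.
\item \textbf{Flags.} For each data bit $\delta$ there are two vertices $(\delta,0)$ and $(\delta,1)$, each its own sort. Join $g|_{S_\delta}\in F_{S_\delta}$ to $(\delta,(g\cdot z)(\delta))$.
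\item \textbf{Padding.} Let $n_1$ be the number of vertices so far, and number the sorts $1,2,\dots$. Attach leaves until each vertex of sort $j$ has degree $(j+1)n_1$. If there are now $n_2$ vertices, add isolated vertices to reach $n(C):=(n_2+N)^2+N$.
\end{enumerate}
\end{definition}

Only the edges from fibers to flags depend on $z$. By Lemma~\ref{lem:local}, the degrees before padding do not. So all graphs $G(z)$ have the same vertex set, of size polynomial in $|C|$. We partition it into \emph{blocks}. The block $V_S$ consists of $F_S$, the probes created for its vertices, and the leaves attached to all of these. The remaining vertices form the block $V_*$.

\begin{lemma}[Moves are isomorphisms]\label{lem:iso}
The map $R_h$ extends to an isomorphism $G(h\cdot z)\to G(z)$ that preserves every block and fixes $V_*$ pointwise. Its action on $V_S$ is determined by its action on $F_S$.
\end{lemma}
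\begin{proof}
Send the probes of $\alpha$ to the corresponding probes of $R_h(\alpha)$, and the $j$-th leaf of a vertex to the $j$-th leaf of its image. The edges of Steps 1--3 are preserved because $R_h$ commutes with restriction. The edges of Step 4 are preserved by Part 3 of Lemma~\ref{lem:algebra}.
\end{proof}

Since $R_h(0)=h|_S$, these maps are transitive on each sort. Consider a vertex of a non-flag sort and count its neighbors in each sort, counting the two flags of a data bit together. These numbers depend only on the sort of the vertex, and not on $z$. We call them the \emph{prescribed counts}.

\subsection{Decoding a Witness}\label{sec:decode}

Let $H$ be any graph on $n(C)$ vertices. Assign sort $j$ to its vertices of degree $(j+1)n_1$.

\begin{definition}[Valid graphs]\label{def:valid}
The graph $H$ is \emph{valid for $x$} if the following hold.
\begin{enumerate}
\item[(V1)] Every vertex has a sort or has degree at most one. Each sort has the same size as in $G(z)$.
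\item[(V2)] Every vertex of a non-flag sort has the prescribed counts.
\item[(V3)] Chain probes lie in $3$ triangles, first probes in $4$, and second probes in $3$.
\end{enumerate}
By (V2), each $\alpha\in F_S$ has a unique neighbor $\alpha|_T\in F_T$ for each closed $T\subsetneq S$. Put $\alpha|_S:=\alpha$. Also, each $\alpha\in F_{S_\delta}$ is adjacent to a unique flag $(\delta,\mathrm{val}_\delta(\alpha))$ of $\delta$.
\begin{enumerate}
\item[(V4)] For every check, with scope $S$, and every $\alpha\in F_S$, the bits $\mathrm{val}_\delta(\alpha|_{S_\delta})$ satisfy~\eqref{eq:check} with $t=t(x)$.
\end{enumerate}
\end{definition}

A graph is valid for at most one $x$, because the checks $(e,o,o)$ determine $t$. If $z$ is a certificate for $x$, then $G(z)$ is valid for $x$. Indeed, (V1)--(V3) hold by construction, and (V4) holds because every $g\cdot z$ is a certificate.

\begin{lemma}[The triangle test sees validity]\label{lem:visible}
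If $H\equiv_\Delta H'$ and $H$ is valid for $x$, then so is $H'$.
\end{lemma}
\begin{proof}
The color $\mathrm{cr}_1(v)$ determines the degree and sort of $v$. The color $\mathrm{cr}_2(v)$ determines its number of neighbors in each sort, and hence its values $\mathrm{val}_\delta$. The color $\mathrm{cr}_3(v)$ determines the sorts and values of its neighbors. With $\Delta(v)$, these data decide (V1)--(V4).
\end{proof}

A valid graph need not come from our construction. We now show that it still contains a witness.

\begin{lemma}[Structure of valid graphs]\label{lem:structure}
In a valid graph, the following hold for sets in $\mathcal S$.
\begin{enumerate}
\item For $T\subseteq S$, each vertex of $F_T$ is the restriction of exactly $2^{|S\setminus T|}$ vertices of $F_S$.
\item For $U\subseteq T\subseteq S$ and $\alpha\in F_S$, we have $(\alpha|_T)|_U=\alpha|_U$.
\item Let $S,\xi,T$ be as in Step 3 of Definition~\ref{def:graph}. Distinct vertices of $F_S$ with the same restriction to $T$ have different restrictions to $\cl\xi$.
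\end{enumerate}
\end{lemma}
\begin{proof}
Part 1 follows from (V2). For Part 2, we may assume that the inclusions are strict. The vertex $\alpha$ is adjacent to a probe for this chain. That probe has three neighbors other than leaves, one in each of $F_S,F_T,F_U$. By (V3), they are pairwise adjacent.

For Part 3, take $\alpha\in F_S$ and a first probe for $(S,\xi)$ adjacent to it. Apart from leaves, the neighbors of this probe are $\alpha$, another vertex $\alpha'\in F_S$, a vertex $\beta\in F_T$, and a second probe. Condition (V2) allows only four edges among them, those joining $\alpha$ or $\alpha'$ to one of the other two. By (V3), all four are present. So $\alpha,\alpha'$ are the two extensions of $\beta$, and both are adjacent to the second probe.

The second probe therefore lies in two triangles through the first. Its only other neighbor, apart from leaves, is some $\zeta\in F_{\cl\xi}$, which is not adjacent to the first probe. By (V3), exactly one of $\alpha,\alpha'$ is adjacent to $\zeta$.
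\end{proof}

Call a family of vertices $\alpha_\xi\in F_{\cl\xi}$ \emph{coherent} if $\alpha_\xi|_{\cl\eta}=\alpha_\eta$ whenever $\eta$ is a parent of $\xi$.

\begin{lemma}[Gluing]\label{lem:glue}
In a valid graph, let $S\in\mathcal S$ and let $(\alpha_\xi)_{\xi\in S}$ be coherent. Exactly one vertex $\alpha_S\in F_S$ satisfies $\alpha_S|_{\cl\xi}=\alpha_\xi$ for all $\xi\in S$.
\end{lemma}
\begin{proof}
We use induction on $|S|$ and apply Lemma~\ref{lem:structure} throughout. The cases $S=\emptyset$ and $S=\cl\xi$ are immediate. Otherwise choose $\xi\in S$ that is not a parent of any member of $S$. Put $T:=S\setminus\{\xi\}$, and let $P\subseteq T$ be the set of parents of $\xi$.

By induction, a vertex of $F_S$ meets the requirements for all coordinates in $T$ if and only if it extends $\alpha_T$. There are two such vertices. Their restrictions to $\cl\xi$ are distinct and both extend $\alpha_T|_P$. So these restrictions are the two extensions of $\alpha_T|_P$ to $\cl\xi$. Uniqueness for $P$ gives $\alpha_\xi|_P=\alpha_T|_P$. Hence exactly one of them is $\alpha_\xi$.
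\end{proof}

\begin{lemma}[Decoding with threshold circuits]\label{lem:decode}
From $C$ one can construct, in polynomial time, a constant-depth threshold circuit $\Dec_C$ with the following behavior. If $H$ is valid for $x$, it outputs $(x,w)$ for some $w$ with $C(x,w)=1$. If $H$ is valid for no $x$, it outputs $\bot$. If $H=G(z)$ for a certificate $z$, then $w$ is the witness given by the totals of $z$.
\end{lemma}
\begin{proof}
Let $H$ be valid, and order its vertices as in the adjacency matrix. For each $\xi$ without parents, let $\alpha_\xi$ be the first vertex of $F_{\cl\xi}$. For each $\xi$ with parent set $P\ne\emptyset$, let $\alpha_\xi$ be the first extension of $\alpha_P$ to $\cl\xi$. This family is coherent. Lemma~\ref{lem:glue} gives vertices $\alpha_S$ for all $S\in\mathcal S$, and uniqueness gives $\alpha_S|_T=\alpha_T$.

Put $z'(\delta):=\mathrm{val}_\delta(\alpha_{S_\delta})$. Applying (V4) to the vertices $\alpha_S$ shows that $z'$ is a certificate for $x$. Its totals give a witness, by Lemma~\ref{lem:algebra} and Fact~\ref{fact:bilinear}. If $H=G(z)$, the chosen vertices are restrictions of one move $g$. Then $z'=g\cdot z$ has the same totals as $z$.

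Degrees, neighbor counts and triangle counts are sums of bits, so (V1)--(V3) can be tested in constant depth. Each check has boundedly many bits, so reading $x$ and testing (V4) also take constant depth. The vertices $\alpha_\xi$ and $\alpha_S$ are selected in a constant number of parallel stages. In each stage, a vertex tests its sort, its adjacency to vertices already selected, and whether an earlier vertex also qualifies. Finally, the totals are parities.
\end{proof}

\subsection{Hiding the Witness}\label{sec:hide}

Let $u$ be the vector of wire values of $C$ on $(x,w)$, with $u_0=1$. Define
\[
\Enc(C,x,w):=G(uo,\,uo,\,0).
\]
If $C(x,w)=1$, this configuration is a certificate for $x$ by~\eqref{eq:public}. It stores the witness at the single point $o$. The next proof moves that point away from the vertices that the test inspects.

\begin{lemma}[Witness indistinguishability]\label{lem:hide}
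If $C(x,w)=C(x,w')=1$ and $N\ge12(k+1)$, then $\Enc(C,x,w)\equiv_k\Enc(C,x,w')$.
\end{lemma}
\begin{proof}
For $\rho\in\{0,\dots,N\}$, let $d_\rho$ be the vertex $(\rho,\rho)$ of $X$. Fix a path $\kappa_\rho$ in $Y$ from $(o,o)$ to $(d_\rho,d_\rho)$, with $\kappa_0=0$. Put
\[
z_\rho:=(ud_\rho,\ ud_\rho,\ t\kappa_\rho),\qquad G_\rho:=G(z_\rho).
\]
Define $G'_\rho$ in the same way from the wire values on $(x,w')$. We must show that $G_0\equiv_kG'_0$.

Let $Z(S)$ be the set of integers that occur as an entry of some grid vertex in the cell of some member of $S$. If $S$ lies in the scope of $(e,p,q)$, each such integer is within one of an entry of $p$ or $q$. So $|Z(S)|\le12$. Call $\rho$ \emph{free} for the block $V_S$ and its vertices if $\rho\notin Z(S)$, and call every $\rho$ free for $V_*$. Any $k+1$ blocks have a common free value.

\emph{Step 1: if $\rho$ is free for two vertices, they are adjacent in $G_\rho$ exactly when they are adjacent in $G'_\rho$.} We need only consider a flag of $\delta$ and a vertex of $F_{S_\delta}$. By~\eqref{eq:action}, the bit $(g\cdot z_\rho)(\delta)$ can depend on $u$ in two ways. If the cell of $\delta$ is $p$ or $p\times\ell$, it may use the values $a_i(p)$. If the cell is $q$ or $\ell\times q$, it may use the values $b_j(q)$. By Part 1 of Lemma~\ref{lem:local}, the entries of this $p$ or $q$ lie in $Z(S_\delta)$. So the point is not $d_\rho$, and the values are zero.

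\emph{Step 2: for all $\rho,\sigma$ there are block-preserving isomorphisms $G_\rho\to G_\sigma$ and $G'_\rho\to G'_\sigma$ that agree on each block for which both $\rho$ and $\sigma$ are free.} Let $\gamma$ be the path in $X$ that runs straight from $(\rho,\rho)$ to $(\sigma,\rho)$, and then straight to $(\sigma,\sigma)$. Each of its vertices has an entry equal to $\rho$ or $\sigma$. The chain
\[
\kappa_\rho+\kappa_\sigma+\gamma\otimes d_\rho+d_\sigma\otimes\gamma
\]
has zero boundary. So it equals $\partial\Phi$ for a $2$-chain $\Phi$ that depends only on $\rho$ and $\sigma$. For the move $h:=(u\gamma,u\gamma,t\Phi)$, equations~\eqref{eq:public} and~\eqref{eq:action} give $h\cdot z_\rho=z_\sigma$. By Lemma~\ref{lem:iso}, $R_h^{-1}$ is an isomorphism $G_\rho\to G_\sigma$.

Suppose that $\rho,\sigma\notin Z(S)$. Then $\gamma$ avoids every edge $\ell$ with $\lambda_i(\ell)\in S$ or $\mu_j(\ell)\in S$, and every edge $\ell'$ with $\nu_e(\ell\times\ell')\in S$. By~\eqref{eq:product}, $R_h$ acts on $F_S$ by adding $(0,0,t\Phi)|_S$. This does not depend on $u$, so the isomorphism built from $w'$ acts on $V_S$ in the same way.

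\emph{Step 3: if $\rho$ is free for all entries of a $k$-tuple $\mathbf v$, then $\chi_\tau(\mathbf v)$ is the same in $G_\rho$ and $G'_\rho$.} We use induction on $\tau$, simultaneously for all $\rho$ and $\mathbf v$. Step 1 gives the case $\tau=0$. For the induction step it suffices to show, for each block $W$, that
\[
\mathcal M(G,\mathbf v):=\ms{(\atp(\mathbf v,v),\chi_\tau(\mathbf v[1/v]),\dots,\chi_\tau(\mathbf v[k/v])):v\in W}
\]
is the same for $G=G_\rho$ and $G=G'_\rho$. Choose $\sigma$ free for $W$ and for the entries of $\mathbf v$. The two isomorphisms of Step 2 preserve $W$ and send $\mathbf v$ to the same tuple $\mathbf v^*$. Hence
\[
\mathcal M(G_\rho,\mathbf v)=\mathcal M(G_\sigma,\mathbf v^*)=\mathcal M(G'_\sigma,\mathbf v^*)=\mathcal M(G'_\rho,\mathbf v).
\]
The middle equality uses Step 1 and the induction hypothesis at $\sigma$.

Finally, fix blocks $W_1,\dots,W_k$ and a common free value $\rho$. By Step 3, the multisets of colors on $W_1\times\dots\times W_k$ agree in $G_\rho$ and $G'_\rho$. By Step 2, they agree in $G_0$ and $G'_0$. Taking the union over all choices of blocks proves the lemma.
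\end{proof}

\subsection{Main Tool: The Encoding Theorem}\label{sec:enc_main}

A \emph{verifier} is a sequence $\mathcal C=(C_N)_{N\ge1}$ of circuits, constructible in time polynomial in $N$, where $C_N$ has $N$ instance bits. It is \emph{consistent} if any two witnesses that it accepts for the same instance have the same first bit.

\begin{theorem}[Encoding]\label{thm:encoding}
The map $\Enc$ is computable in polynomial time, and the following hold.
\begin{enumerate}
\item For every circuit $C$, if $C(x,w)=C(x,w')=1$ and $|x|\ge12(k+1)$, then $\Enc(C,x,w)\equiv_k\Enc(C,x,w')$.
\item For every consistent verifier $\mathcal C$ there is a property $P_{\mathcal C}\in\mathcal T$ such that, whenever $C_N(x,w)=1$,
\[
\Enc(C_N,x,w)\in P_{\mathcal C}\iff w_1=1 .
\]
\end{enumerate}
\end{theorem}
\begin{proof}
The time bound follows from Definition~\ref{def:graph}, and Part 1 is Lemma~\ref{lem:hide}.

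For Part 2, let $H$ have $n$ vertices and put $N:=n-\lfloor\sqrt n\rfloor^2$. If $n=n(C)$, this recovers the instance length of $C$. Let $H\in P_{\mathcal C}$ if $N\ge1$, $n=n(C_N)$, and $\Dec_{C_N}(H)$ is a pair $(x,w)$ with $w_1=1$. By Lemma~\ref{lem:decode}, this condition is in $\TC$ and has the stated value on encodings.

Let $H\in P_{\mathcal C}$ and $H'\equiv_\Delta H$. By Lemma~\ref{lem:visible}, both graphs are valid for the same $x$. The decoder returns accepted witnesses for $x$ on both, and consistency makes their first bits equal. So $H'\in P_{\mathcal C}$.
\end{proof}

\section{Incompleteness}\label{sec:hardness}

Section~\ref{sec:to_proofs} turns architectures into proof systems, and Section~\ref{sec:to_arch} goes in the other direction. Section~\ref{sec:results} states the main results, and Section~\ref{sec:discussion} discusses their scope.

\subsection{From Architectures to Proof Systems}\label{sec:to_proofs}

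We first attach a property in $\mathcal T$ to each proof system. Let $f$ be the function of Assumption~\ref{ass:main}.

\begin{definition}[The verifier $\mathcal C^\Pi$]\label{def:verifier}
Let $\Pi$ be any clocked machine that outputs strings. An instance is a tuple $x=(m,\pi,y,i)$, where $|\pi|\le m$, $|y|=|f(0^m)|$ and $1\le i\le m$. It is encoded with $N(m)\ge m$ bits, for a fixed increasing polynomial $N(m)$. A witness is a triple $w=(b,r,a)$ with $b\in\{0,1\}$ and $r,a\in\{0,1\}^m$. The verifier rejects malformed instances. Otherwise it accepts exactly when $\psi:=\Pi(\pi)$ is a formula of length at most $m$ and
\[
\big(f(r)=y\ \text{ and }\ b=r_i\big)\qquad\text{or}\qquad\text{the assignment } a \text{ falsifies }\psi .
\]
Its circuits are produced from $\Pi$ and $N$ by one fixed algorithm.
\end{definition}

If $\Pi$ is a proof system, the second alternative never holds. Since $f$ is injective, $\mathcal C^\Pi$ is then consistent. In that case we write $P_\Pi\in\mathcal T$ for the property given by Theorem~\ref{thm:encoding}.

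\begin{lemma}[Every architecture is bounded by one proof system]\label{lem:key}
Suppose that Assumption~\ref{ass:main} holds. For every WL-bounded architecture $\mathcal A$ there is a proof system $\Pi_{\mathcal A}$ such that, for every proof system $\Pi$,
\[
\text{some model of }\mathcal A\text{ decides }P_\Pi\quad\Longrightarrow\quad\Pi_{\mathcal A}\text{ p-simulates }\Pi .
\]
\end{lemma}
\begin{proof}
\emph{The system.} We let $\Pi_{\mathcal A}$ accept truth tables, so that every tautology has a proof. Its other proofs have the form
\[
(\Pi,\ \pi,\ M,\ k,\ 1^m,\ 1^s),
\]
where $\Pi$ and $M$ are clocked machines. The machine $\Pi$ is not assumed to be a proof system. Such a proof is checked as follows, and the first two steps fail if they take more than $s$ time steps.
\begin{enumerate}
\item Check that $\mathcal A$ enumerates the model $M$ with the integer $k$. Check that $\psi:=\Pi(\pi)$ is a formula and that $m\ge\max\{m_0,12(k+1),|\pi|,|\psi|\}$.
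\item Using the clock of $M$ and the standard translation of machines into circuits, build a circuit
\[
D(y,i,w):=M\big(\Enc(C^\Pi_{N(m)},\,(m,\pi,y,i),\,w)\big).
\]
Check that $m\,|D|\le m^{\lfloor\log m\rfloor}$.
\item Build the circuit
\[
E(r):=\bigwedge_{i=1}^m\big[\,D(f(r),i,(r_i,r,0^m))=r_i\,\big],
\]
and check that the algorithm of Assumption~\ref{ass:main}(b) accepts it.
\end{enumerate}
If all checks pass, output $\psi$. On all other inputs, output a fixed tautology. Since $m$ and $s$ are unary, this takes polynomial time.

\emph{Soundness.} Suppose that the checks pass and that $a$ falsifies $\psi$. Put $w^*:=(0,0^m,a)$. For all $r$ and $i$, both $w^*$ and $(r_i,r,0^m)$ are accepted witnesses for the instance $(m,\pi,f(r),i)$. Part 1 of Theorem~\ref{thm:encoding} does not require consistency, and $M$ is $\equiv_k$-invariant. Therefore
\[
D(f(r),i,w^*)=D(f(r),i,(r_i,r,0^m)).
\]
By Step 3, $E(r)=1$ for more than half of the strings $r$. For each of them, the circuit
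\[
y\longmapsto\big(D(y,1,w^*),\dots,D(y,m,w^*)\big)
\]
maps $f(r)$ to $r$. Its size is at most $m|D|$. By Steps 1 and 2, this contradicts Assumption~\ref{ass:main}(a). Hence $\Pi_{\mathcal A}$ outputs only tautologies.

\emph{Simulation.} Fix a proof system $\Pi$ and a model $M$ that decides $P_\Pi$, enumerated with the integer $k$. For these fixed objects, Steps 1 and 2 take time polynomial in $m$. In particular $|D|$ is polynomial in $m$. So there is a constant $m_1\ge\max\{m_0,12(k+1)\}$ such that the size check passes for all $m\ge m_1$.

Given $\pi$, choose $m:=\max\{m_1,|\pi|,|\Pi(\pi)|\}$ and let $s$ be a sufficiently large polynomial in $m$. By Part 2 of Theorem~\ref{thm:encoding}, the circuit $E$ accepts every $r$, so Step 3 passes. Thus $(\Pi,\pi,M,k,1^m,1^s)$ is a proof of $\Pi(\pi)$, and it is computable from $\pi$ in polynomial time.
\end{proof}

\subsection{From Proof Systems to Architectures}\label{sec:to_arch}

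\begin{lemma}[Models that prove their own invariance, after~\cite{kmt03,cf12}]\label{lem:converse}
Let $\approx$ be an equivalence relation in $\NP$ that contains isomorphism and relates only graphs of equal order. If a p-optimal proof system exists, then some architecture captures $\approx$.
\end{lemma}
\begin{proof}
Let $\Pi^*$ be p-optimal. For a clocked machine $M$, the Cook--Levin construction gives, in time polynomial in $n$, a formula $\psi_{M,n}$ that is a tautology exactly when $M$ is $\approx$-invariant on graphs with $n$ vertices.

The architecture has one model for each pair $(M,Z)$ of clocked machines. On an $n$-vertex graph $G$, the model outputs $M(G)$ if $\Pi^*(Z(1^n))=\psi_{M,n}$, and rejects otherwise. This condition depends only on $n$, and when it holds it proves that $M$ is invariant at size $n$. So every model is $\approx$-invariant. A clock for the model can be computed from those of $M$ and $Z$.

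Now let $M$ decide an $\approx$-invariant property. Extend any proof system by declaring a tagged copy of $1^n$ to be a proof of $\psi_{M,n}$. Since $\Pi^*$ p-simulates this extension, some clocked machine $Z$ satisfies $\Pi^*(Z(1^n))=\psi_{M,n}$ for all $n$. The model $(M,Z)$ decides the property.
\end{proof}

\subsection{Incompleteness Results}\label{sec:results}

\begin{theorem}[Main result]\label{thm:main}
Suppose that Assumption~\ref{ass:main} holds, and let $\approx$ be any intermediate test, for example $\equiv_k$ with $k\ge2$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some architecture captures $\approx$.
\item[(ii)] Some WL-bounded architecture covers $\mathcal T$.
\item[(iii)] A p-optimal proof system exists.
\end{enumerate}
The implications (iii)$\Rightarrow$(i)$\Rightarrow$(ii) hold without the assumption.
\end{theorem}
\begin{proof}
Assume (i), and choose $k$ such that $\equiv_k$ implies $\approx$. All models are $\equiv_k$-invariant, so the architecture is WL-bounded. Every property in $\mathcal T$ is decidable in polynomial time and is $\approx$-invariant, because $\approx$ implies $\equiv_\Delta$. This gives (ii).

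If $\mathcal A$ is as in (ii), it has a model for $P_\Pi$ for every proof system $\Pi$. By Lemma~\ref{lem:key}, $\Pi_{\mathcal A}$ is p-optimal. This gives (iii).

Finally, Lemma~\ref{lem:converse} shows that (iii) implies (i).
\end{proof}

The next theorem uses no assumption.

\begin{theorem}[Complete architectures give complete pairs]\label{thm:pairs}
If some WL-bounded architecture covers $\mathcal T$, then a complete disjoint $\NP$ pair exists.
\end{theorem}
\begin{proof}
For $b\in\{0,1\}$, let $U_b$ consist of the tuples $(M,k,C,x,1^s)$ that meet two conditions. First, the architecture enumerates $M$ with $k$ within $s$ steps, and $|x|\ge12(k+1)$. Second, there is a $w$ with $C(x,w)=1$ such that $M$ outputs $b$ on $\Enc(C,x,w)$ within $s$ steps. Both languages are in $\NP$. They are disjoint by Part 1 of Theorem~\ref{thm:encoding}. They are nonempty because the two constant properties lie in $\mathcal T$.

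Let $(A_0,A_1)$ be a disjoint $\NP$ pair. Let $\mathcal C$ accept $(x,(b,w'))$ when $w'$ is an $\NP$ witness for $x\in A_b$. Disjointness makes $\mathcal C$ consistent. So some model $M$, enumerated with some $k$, decides $P_{\mathcal C}$. For a sufficiently large polynomial $s$, Part 2 of Theorem~\ref{thm:encoding} shows that
\[
x\longmapsto(M,k,C_{|x|},x,1^{s(|x|)})
\]
maps each $x\in A_b$ with $|x|\ge12(k+1)$ into $U_b$. A finite table handles the shorter strings.
\end{proof}

\begin{corollary}[Otto's question]\label{cor:main}
Suppose that any one of the following holds.
\begin{enumerate}
\item No complete disjoint $\NP$ pair exists.
\item Assumption~\ref{ass:main} holds and no p-optimal proof system exists.
\item Assumption~\ref{ass:main} holds and no logic captures polynomial time on graphs.
\end{enumerate}
Then every WL-bounded architecture misses a property in $\mathcal T$. Moreover, a logic captures the $\equiv_k$-invariant fragment of polynomial time if and only if $k=1$.
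\end{corollary}
\begin{proof}
The first conclusion follows from Theorem~\ref{thm:pairs} in Case 1 and from Theorem~\ref{thm:main} in Case 2. Lemma~\ref{lem:converse}, applied to isomorphism, reduces Case 3 to Case 2. The second conclusion follows from Fact~\ref{fact:otto} and the unconditional implication (i)$\Rightarrow$(ii).
\end{proof}

\subsection{Discussion}\label{sec:discussion}

\paragraph{Comparison to the circuit and WL bounds.} The hard problems in~\cite{lls25} are believed to lie outside $\TC$, and the examples in~\cite{cfi92} are invisible to $k$-WL. The properties $P_\Pi$ have neither defect. What is difficult is certifying their invariance, which rests on the soundness of $\Pi$. Any single $P_\Pi$ can be added to an architecture. By Lemma~\ref{lem:key}, the enlarged architecture is again bounded by one proof system.

\paragraph{The role of the assumptions.} A p-optimal proof system exists if $\mathsf E=\mathsf{NE}$~\cite{kp89}. By Lemma~\ref{lem:converse}, an unconditional negative answer to our question would therefore prove $\mathsf E\ne\mathsf{NE}$, and hence $\mathsf P\ne\NP$. We do not know how far Assumption~\ref{ass:main} can be weakened in Theorem~\ref{thm:main}.

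\paragraph{Scope.} The results concern architectures that come with a WL bound. They do not decide Gurevich's conjecture. They also do not limit networks with random features and global readout, which compute every property in $\mathcal T$ at bounded depth~\cite[Theorem 1.3]{gro24} but do not guarantee WL-invariance. The constants in our encoding are very large, so the separation is asymptotic.

\section{Conclusion}\label{sec:conclusion}

At the level of $1$-WL, one architecture can compute every efficiently decidable property that the test permits. Once the test also counts triangles at nodes, the existence of such an architecture is, under standard assumptions, equivalent to the existence of a p-optimal proof system. The same equivalence holds at every higher level of the WL hierarchy. If the usual conjectures are true, every WL-bounded architecture misses a property that both the triangle test and the $\TC$ bound allow. It remains open whether the total number of triangles can replace the counts at individual nodes, and whether a worst-case hardness assumption can replace the one-way function.

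\begin{thebibliography}{99}

\bibitem{bgrr21} P. Barcel\'o, F. Geerts, J. Reutter, and M. Ryschkov. Graph neural networks with local graph parameters. In \emph{NeurIPS}, 2021.

\bibitem{bfzb23} G. Bouritsas, F. Frasca, S. Zafeiriou, and M. Bronstein. Improving graph neural network expressivity via subgraph isomorphism counting. \emph{IEEE TPAMI}, 45(1), 2023.

\bibitem{cfi92} J.-Y. Cai, M. F\"urer, and N. Immerman. An optimal lower bound on the number of variables for graph identification. \emph{Combinatorica}, 12(4), 1992.

\bibitem{cf12} Y. Chen and J. Flum. From almost optimal algorithms to logics for complexity classes via listings and a halting problem. \emph{Journal of the ACM}, 59(4), 2012.

\bibitem{cr79} S. Cook and R. Reckhow. The relative efficiency of propositional proof systems. \emph{Journal of Symbolic Logic}, 44(1), 1979.

\bibitem{fs90} U. Feige and A. Shamir. Witness indistinguishable and witness hiding protocols. In \emph{STOC}, 1990.

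\bibitem{gro97} M. Grohe. Canonization for $L^k$-equivalence is hard. In \emph{CSL}, 1997.

\bibitem{gro24} M. Grohe. The descriptive complexity of graph neural networks. \emph{TheoretiCS}, 3, 2024. arXiv:2303.04613.

\bibitem{gur88} Y. Gurevich. Logic and the challenge of computer science. In \emph{Current Trends in Theoretical Computer Science}. Computer Science Press, 1988.

\bibitem{ila25} R. Ilango. G\"odel in cryptography: Effectively zero-knowledge proofs for NP with no interaction, no setup, and perfect soundness. In \emph{FOCS}, 2025.

\bibitem{iw97} R. Impagliazzo and A. Wigderson. P = BPP if E requires exponential circuits: Derandomizing the XOR lemma. In \emph{STOC}, 1997.

\bibitem{kmt03} J. K\"obler, J. Messner, and J. Tor\'an. Optimal proof systems imply complete sets for promise classes. \emph{Information and Computation}, 184(1), 2003.

\bibitem{kp89} J. Kraj\'i\v cek and P. Pudl\'ak. Propositional proof systems, the consistency of first order theories and the complexity of computations. \emph{Journal of Symbolic Logic}, 54(3), 1989.

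\bibitem{lls25} X. Li, Y. Liang, Z. Shi, Z. Song, W. Wang, and J. Zhang. On the computational capability of graph neural networks: A circuit complexity bound perspective. arXiv preprint, January 2025.

\bibitem{lic23} M. Lichter. Separating rank logic from polynomial time. \emph{Journal of the ACM}, 70(2), 2023.

\bibitem{mbsl19} H. Maron, H. Ben-Hamu, H. Serviansky, and Y. Lipman. Provably powerful graph networks. In \emph{NeurIPS}, 2019.

\bibitem{mrf19} C. Morris, M. Ritzert, M. Fey, W. Hamilton, J. Lenssen, G. Rattan, and M. Grohe. Weisfeiler and Leman go neural: Higher-order graph neural networks. In \emph{AAAI}, 2019.

\bibitem{oai26} OpenAI. Choiceless polynomial time with counting does not capture polynomial time. Preprint, \texttt{github.com/openai/math}, September 2026.

\bibitem{ott97a} M. Otto. \emph{Bounded Variable Logics and Counting: A Study in Finite Models}. Lecture Notes in Logic 9. Springer, 1997.

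\bibitem{ott97b} M. Otto. Canonization for two variables and puzzles on the square. \emph{Annals of Pure and Applied Logic}, 85(3), 1997.

\bibitem{pud17} P. Pudl\'ak. Incompleteness in the finite domain. \emph{Bulletin of Symbolic Logic}, 23(4), 2017.

\bibitem{raz94} A. Razborov. On provably disjoint NP-pairs. ECCC Report TR94-006, 1994.

\bibitem{rg25} E. Rosenbluth and M. Grohe. Repetition makes perfect: Recurrent graph neural networks match message-passing limit. arXiv:2505.00291, 2025.

\bibitem{xhlj19} K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In \emph{ICLR}, 2019.

\bibitem{zfd23} B. Zhang, G. Feng, Y. Du, D. He, and L. Wang. A complete expressiveness hierarchy for subgraph GNNs via subgraph Weisfeiler-Lehman tests. In \emph{ICML}, 2023.

\end{thebibliography}

\end{document}
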